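\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\size}{\mathrm{size}}
\newcommand{\den}{\mathrm{den}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Sc}{\mathcal{S}}

\begin{document}
\title{An Infinite-Order Transition for Minimal Trees\\
on Acylindrically Hyperbolic Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Give the edges of a Cayley graph independent lengths with a common positive
$C^1$ density on $[0,1]$. Let $\delta(\ell)$ be the supremum of the densities
of invariant forests that have infinite components and average edge-length at
most $\ell$. This analog of the percolation function becomes positive at a
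critical value $\ell_*$. For its mean field version Aldous predicted a scaling
exponent $2$. We prove that on every Cayley graph of a finitely generated
acylindrically hyperbolic group, and for small $\eta>0$,
\[
\exp\bigl(-C\eta^{-2}\log^2(1/\eta)\bigr)\le\delta(\ell_*+\eta)
\le\exp\bigl(-c\eta^{-1/4}\bigr).
\]
So on these graphs the transition is continuous and of infinite order, and
there is no scaling exponent. The class contains all non-elementary hyperbolic
groups and all finitely generated groups with infinitely many ends. The proof
uses no exact recursion and does not identify $\ell_*$.
\end{abstract}

\section{Introduction}

\subsection{Trees of small average length}
Let $G$ be the Cayley graph of an infinite group $\Gamma$ with respect to a
finite symmetric generating set. Write $o$ for the identity and $\Delta$ for
the degree. Each edge $e$ has a random length $\xi_e$, and we assume throughout:
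\begin{quote}
(L)\quad The lengths are i.i.d.\ in $[0,1]$, with a density that is $C^1$ and
strictly positive on $[0,1]$.
\end{quote}
The uniform distribution is the basic example. A finite tree $\bt$ in $G$ has
$\size(\bt)$ edges and average edge-length $A(\bt)$. We ask how much of the
graph can be occupied by large trees whose average is at most $\ell$.

Call a random forest $\ff$ in $G$ \emph{admissible} if all its components are
infinite and the joint law of $(\ff,\xi)$ is invariant under left
multiplication by $\Gamma$. It need not be spanning. Its density and average
edge-length are
\[
\den(\ff)=\tfrac12E\sum_{e\ni o}1_{(e\in\ff)},\qquad
A(\ff)=\frac1{2\,\den(\ff)}\,E\sum_{e\ni o}\xi_e1_{(e\in\ff)} .
\]
Put
\[
\delta(\ell)=\sup\{\den(\ff):\ \ff\text{ admissible},\ A(\ff)\le\ell\},\qquad
\ell_*=\inf\{\ell:\ \delta(\ell)>0\},
\]
with $\sup\emptyset=0$. Forests with infinite components are the feasible
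solutions in Aldous \cite[section 4]{A05}, and the formulation by invariant
laws follows Aldous and Krikun \cite{AK}.

For the stochastic mean field model, Aldous \cite{A05} solved a cavity equation
numerically and predicted $\delta(\ell)\asymp(\ell-\ell_*)^2$. He suggested that
exponents of this kind sort optimization problems into universality classes.
Negatively curved graphs are a natural place to test this, because ordinary
percolation has mean field exponents on them. We find that the tree problem has
no exponent there.

\begin{theorem}\label{main}
Let $G$ be any Cayley graph of a finitely generated acylindrically hyperbolic
group, and assume \textup{(L)}. Then $0<\ell_*<1$, and there are $c,C,\eta_0>0$
such that
\[
\exp\bigl(-C\eta^{-2}\log^2(1/\eta)\bigr)\ \le\ \delta(\ell_*+\eta)\ \le\
\exp\bigl(-c\eta^{-1/4}\bigr),\qquad 0<\eta<\eta_0 .
\]
In particular $\delta(\ell_*)=0$, and $\delta(\ell_*+\eta)=o(\eta^\beta)$ for
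every $\beta$.
\end{theorem}

Acylindrical hyperbolicity is defined in section \ref{sec-caps}. Examples are
the non-elementary hyperbolic groups, such as non-abelian free groups and
surface groups of genus at least $2$. Others are the groups with infinitely
many ends, the mapping class groups of closed surfaces of genus at least $2$,
and $\mathrm{Out}(F_n)$ for $n\ge2$. See Osin \cite{Osin}.

\subsection{Finite graphs}
The problem in \cite{A05} concerns one tree in a large finite graph, and our
result has a version of that form. Suppose $\Gamma$ has finite quotients
$\Gamma_i$, of order $n_i$, such that each ball of $G$ maps injectively to
$\Gamma_i$ for all large $i$. Give the quotient Cayley graph $G_i$ independent
lengths with the same law as before, and let
\[
M_i(\ell)=\max\{\size(\bt):\ \bt\text{ a tree in }G_i,\ A(\bt)\le\ell\}.
\]

\begin{corollary}\label{finite}
Under the assumptions of Theorem \ref{main}, and for such a sequence of
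quotients, $M_i(\ell)/n_i\to0$ in probability when $\ell\le\ell_*$. For suitable
$c,C,\eta_0>0$ and each $0<\eta<\eta_0$, the ratio $M_i(\ell_*+\eta)/n_i$ lies
between the two bounds of Theorem \ref{main} with probability tending to $1$.
\end{corollary}

\subsection{Comparison with percolation, and earlier work}
If we constrain the longest edge rather than the average edge, we get Bernoulli
percolation. On non-elementary hyperbolic groups Hutchcroft \cite{Hut} proved
the triangle condition, so the percolation function has exponent $1$.
Theorem \ref{main} shows that on the same graphs, passing from the maximum to
the average replaces this power law by an essential singularity.

The transition for averages on the complete graph was established in
\cite{A98}. The closest earlier results concern \emph{paths} in that graph. Ding
\cite{Ding} found the critical window. Ding and Goswami \cite{DG} showed that
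the density is $\exp(-\Theta(\eta^{-1/2}))$, contrary to the exponent $3$
predicted in \cite{A05}, and A\"{\i}d\'ekon and Hu \cite{AH} identified the
constant. These works reduce the count of good paths to estimates for a random
walk in a strip, as in the theory of Brunet and Derrida \cite{BD}. For trees a
direct count is too crude, since a good tree comes with exponentially many good
modifications.

On a regular tree our problem leads to a recursion similar to that of Derrida
and Retaux, for which an essential singularity was proved by Chen et al.\
\cite{CDD}. On a surface group no such recursion is available. On
$\mathbb{Z}^d$ the related model is that of greedy lattice animals
\cite{DGK,Ham}. We know of no earlier determination of the order of this
transition on a one-ended graph.

\subsection{Outline of the method}
Give a tree the \emph{gain}
$g_\lambda(\bt)=\sum_{e\in\bt}(\lambda-\xi_e)$. We study the two-point function
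$E\exp(s\max g_\lambda(\bt))$, where the maximum is over trees containing two
given vertices. The upper bound has four steps.
\begin{itemize}
\item Most vertices of a finite set have a large empty region beside them. So
trees can be glued at bounded cost (sections \ref{sec-caps} and
\ref{sec-two}).
\item Gluing cannot produce a profitable forest at $\lambda=\ell_*$. This
forces a weak $\ell^1$ bound on a restricted two-point function, at some value
$s=\theta$ (section \ref{sec-tilt}).
\item Under the tilt by $\theta$, the gain of an unlikely connection is spread
over a long interval (section \ref{sec-spread}).
\item Hence capping the gain of subtrees at $h$ makes the susceptibility
$O(h^2)$, and the capped model stays subcritical up to $\ell_*+ch^{-4}$. The
cap has no effect off a set of density $e^{-ch}$ (section \ref{sec-upper}).
\end{itemize}
The lower bound (section \ref{sec-lower}) uses the same gluing quantitatively.

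We write $|y|$ for word length and $B_K$ for the ball of radius $K$ about $o$.
Constants $c,C$ may change from line to line. They depend only on $G$, the law
of the lengths, and fixed geometric choices. Always $0\le\lambda\le1$, and a
maximum over an empty family is $-\infty$.

\section{Caps in the group}\label{sec-caps}
An isometric action on a metric space $\XX$ is \emph{acylindrical} if for each
$a$ there are $R,N$ such that, whenever $d(x,z)\ge R$, at most $N$ group
elements move both $x$ and $z$ by at most $a$. The group $\Gamma$ is
\emph{acylindrically hyperbolic} if it acts acylindrically on a geodesic Gromov
hyperbolic space $\XX$ with a limit set $\Lambda\subset\partial\XX$ of more than
two points.

We use the following standard facts (\cite[Theorem 1.1]{Osin},
\cite[section 8.2]{Gro}, \cite[chapters 6 and 7]{DSU}). The group $\Gamma$
contains a non-abelian free group, so it is nonamenable. The set $\Lambda$ has
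no isolated points. The pairs $(w^-,w^+)$ of repelling and attracting points of
loxodromic elements $w$ are dense in $\Lambda\times\Lambda$. High powers of such
a $w$ map the complement of any neighborhood of $w^-$ into any neighborhood
of $w^+$.

Fix $x_0\in\XX$. A set $H\subset\Gamma$ is a \emph{cap} if it contains
$\{y:yx_0\in O\}$ for some neighborhood $O\subset\XX\cup\partial\XX$ of a point
of $\Lambda$. Left translates of caps are caps. Given a family $\FF$ of caps,
say that $y\in\Gamma$ is \emph{surrounded} by a set $S$ if $S$ meets $yH$ for
every $H\in\FF$. The next proposition is all the geometry that we need.

\begin{proposition}\label{caps}
\textup{(a)} Any finite list of caps, with repetitions allowed, has pairwise
disjoint subcaps. Every cap contains an infinite path of $G$. For caps $H,H'$
there is $w\in\Gamma$ with $w(\Gamma\setminus H)\subset H'$.

\textup{(b)} Given a finite family of caps, there are subcaps $H^\flat\subset H$
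and a finite set $E_0\subset\Gamma$ with this property. If $H,H'$ are in the
family, $y\notin H$, $y^{-1}\notin H'$ and $y\notin E_0$, then
$H^\flat\cap y(H')^\flat=\emptyset$.

\textup{(c)} For every cap $H$ and $\eps>0$ there is a finite family $\FF$ of
subcaps of $H$ such that each finite $S\subset\Gamma$ surrounds at most
$\eps|S|$ elements of $\Gamma$.
\end{proposition}

Part (c) is a form of the ``magic lemma'' of Benjamini and Schramm \cite{BS}.
Its use to find empty regions beside a cluster is due to Hutchcroft \cite{Hut},
and Choi and Seo \cite{CS} extended that approach to acylindrically hyperbolic
groups. We prove the form we need by the nested-net argument familiar from
doubling spaces.

\begin{proof}
(a) The first and third statements follow from the facts above. For the second,
take a loxodromic $w$ with $w^+\in O$ and a path $\pi$ from $o$ to $w$. The
union of the paths $w^n\pi$ over large $n$ is an infinite connected subgraph
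inside the cap.

In the rest of the proof we identify $y$ with $yx_0$ when measuring distances.
Write $\|x\|=d(x_0,x)$ and
$(x|z)_y=\frac12(d(y,x)+d(y,z)-d(x,z))$, omitting the subscript when the base
point is $x_0$. There is a constant $b$ such that, at every base point,
$(x|z)\ge\min\{(x|v),(v|z)\}-b$.

For any $R$, every cap has a subcap in which all products $(v|v')$ are at least
$R$. Call such a subcap \emph{$R$-narrow}. Taking $z\in\XX$ on a geodesic from
$x_0$ to one of its elements, we get
\begin{equation}\label{narrow}
\|z\|=R,\qquad (z|v)\ge R-b\quad\text{for all $v$ in the subcap.}
\end{equation}

(b) Choose subcaps and a constant $C_0$ so that $(u|v)\le C_0$ whenever
$u\notin H$ and $v$ is in the subcap of $H$. Let $R$ be given by acylindricity
for $a=8C_0+6b$, and shrink further to $R$-narrow subcaps $H^\flat$. Fix $H,H'$,
and take $z$ as in (\ref{narrow}) for $(H')^\flat$.

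Suppose $y\notin H$, $y^{-1}\notin H'$ and $v=yv'$ with $v\in H^\flat$,
$v'\in(H')^\flat$. Then $\|y\|=(y|v)+(y^{-1}|v')\le2C_0$. So
$\|yz\|\le R+2C_0$ and $(yz|v)\ge R-b-2C_0$. If $\tilde y$ is another such
element, narrowness of $H^\flat$ gives $(yz|\tilde yz)\ge R-2C_0-3b$. Hence
$d(yz,\tilde yz)\le a$, and also $d(y,\tilde y)\le a$. By acylindricity there
are finitely many such $y$.

(c) We first find three caps for which $S$ surrounds at most $C|S|$ elements.
Take disjoint caps $H_1,H_2,H_3$ with $(v|v')\le C_0$ whenever $v,v'$ lie in
different ones. Put $C_1=C_0+b$, and let $R,N$ be given by acylindricity for
$a=2+4C_1+8b$. Shrink the $H_i$ to be $R$-narrow, with points $z_i$ as in
(\ref{narrow}). Fix an integer $M>R+C_1+3b+1$.

Build increasing subsets $S_j$ of $S$, for $j\in\mathbb{Z}$. For $j\le0$ let
$S_j$ be one fixed point. For $j\ge1$ let $S_j\supset S_{j-1}$ be maximal
subject to $(p|p')<j$ for distinct $p,p'\in S_j$. Every $x\in S$ then has a
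\emph{representative} $p\in S_j$, meaning that $p=x$ or $(p|x)\ge j$.

Let $y$ be surrounded, and put $j=\lfloor\|y\|\rfloor$. Pick a point of $S$ in
each $yH_i$. At least two of them, say $x$ and $x'$, satisfy
$(x|o)_y,(x'|o)_y\le C_1$. Therefore
\[
(x|y),\ (x'|y)\ge\|y\|-C_1,\qquad (x|x')\le\|y\|+C_0 .
\]
It follows that their representatives $p,p'\in S_{j+M}$ are distinct and that
$(p|p')\ge j-C_1-3b>j-M$. So one of them, say $p$, lies in
$S_{j+M}\setminus S_{j-M}$. Charge $y$ to the triple $(p,i,j)$, where
$x\in yH_i$. At most $6M|S|$ triples can be charged.

We have $\|x\|\ge\|y\|+d(x,y)-2C_1$, and (\ref{narrow}) gives
$d(x,yz_i)\le d(x,y)-R+2b$. Thus
$(x|yz_i)\ge\|x\|-d(x,yz_i)\ge j+R-2C_1-2b$. Consequently
\[
(p|y)\ge j-C_1-b,\qquad (p|yz_i)\ge j+R-2C_1-3b,
\]
while $\|y\|\le j+1$ and $\|yz_i\|\le j+R+1$. If $\tilde y$ is charged to the
same triple, we get $d(y,\tilde y)\le a$ and $d(yz_i,\tilde yz_i)\le a$. So each
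triple is charged at most $N$ times. The set $Y_0$ of surrounded elements has
$|Y_0|\le6MN|S|$.

By nonamenability there is a ball $B$ with $|YB|\ge6MN|Y|/\eps$ for all finite
$Y$. Use the family $\{uH_i:u\in B,\ i\le3\}$. Its set $Y$ of surrounded
elements satisfies $YB\subset Y_0$, so $|Y|\le\eps|S|$. Shrinking the caps
preserves this bound, and so does multiplying all of them on the left by one
element $w$. By (a) we may shrink them to miss some cap, and then choose $w$ to
move them into $H$.
\end{proof}

From now on $\FF$ denotes one fixed family as in (c), with $\eps=1/8$.

\section{Gains and two-point functions}\label{sec-two}
We begin by passing from finite trees to admissible forests.

\begin{lemma}\label{cut}
Let $\mathcal{R}$ be a random set of vertices that is an equivariant function
of the lengths, and let $\rho=P(o\in\mathcal{R})$. Let $Y$ be the supremum of
$g_\lambda(\bt)$ over finite trees that contain $o$ and avoid $\mathcal{R}$,
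with $Y=0$ if $o\in\mathcal{R}$. If $EY^2<\infty$, every admissible forest
satisfies
\[
(\lambda-A(\ff))\,\den(\ff)\le\Delta\rho+(\Delta\rho\,EY^2)^{1/2}.
\]
\end{lemma}

\begin{proof}
The left side is the expected gain of $\ff$ per vertex. Delete the edges
touching $\mathcal{R}$, which contribute at most $\Delta\rho$. Declare as roots
all neighbors of $\mathcal{R}$, together with an independent Bernoulli set of
density $\eps$. Every remaining component contains a root.

Assign each remaining edge to the nearest root within its component, breaking
ties by independent labels on the roots. The edges assigned to a root form a
tree containing it. By the mass transport principle \cite[chapter 8]{LP} these
trees are finite, and their gain per vertex is at most
\[
E[Y1_{(o\text{ is a root})}]\le((\Delta\rho+\eps)EY^2)^{1/2}.
\]
Let $\eps\to0$.
\end{proof}

Taking $\mathcal{R}$ empty gives, for any $s>0$,
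\begin{equation}\label{sub}
E\exp\Bigl(s\sup_{\bt\ni o}g_\lambda(\bt)\Bigr)<\infty
\quad\Longrightarrow\quad\lambda\le\ell_* .
\end{equation}
The expectation is at most $\sum_k(Ce^{s\lambda}Ee^{-s\xi})^k$, which is finite
if $s$ is large and $\lambda=1/s$. So $\ell_*>0$. A minimal spanning forest
built from independent labels is admissible, so $\ell_*\le E\xi<1$.

A \emph{score} assigns to each finite tree $\bt$ a number $f(\bt)$ that is a
bounded non-increasing function of the lengths of the edges of $\bt$. We require
that $f$ is translation invariant, vanishes on single vertices, and satisfies
$f(\bt)\le f(\bt_1)+f(\bt_2)$ when $\bt$ is the edge-disjoint union of subtrees
$\bt_1,\bt_2$. The gain $g_\lambda$ is a score. Given $K$ and $s>0$, define
\[
f(x,y)=\max\{f(\bt):\ x,y\in\bt,\ \size(\bt)\le K\},\qquad
\tau(y)=Ee^{sf(o,y)},\qquad \chi=\sum_y\tau(y).
\]
The \emph{susceptibility} $\chi$ satisfies $1\le\chi<\infty$.

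We use the inequality of van den Berg and Kesten \cite{BK} in the following
form. For finite families $\mathcal{T}_1,\dots,\mathcal{T}_n$ of trees,
\begin{equation}\label{BK}
E\max_{\substack{\bt_i\in\mathcal{T}_i\\ \text{edge-disjoint}}}
\ \prod_ie^{sf(\bt_i)}\ \le\ \prod_iE\max_{\bt\in\mathcal{T}_i}e^{sf(\bt)} .
\end{equation}
The usual splitting proof applies. One edge at a time, replace its length $\xi$
by independent copies $\xi^1,\dots,\xi^n$, and let the $i$th tree read the $i$th
copy. Given all other lengths, the maximum changes from
$\max(a,b_1(\xi),\dots,b_n(\xi))$ to $\max(a,b_1(\xi^1),\dots,b_n(\xi^n))$. The
$b_i$ are non-increasing, so this is a stochastic increase. At the end, drop
the disjointness constraint.

Most of $\chi$ comes from trees that leave room for gluing at both ends. For
caps $H,H'$ let
\[
W_y=W_y^{H,H'}=\max\{g_\lambda(\bt):\ o,y\in\bt,\ \size(\bt)\le K,\
\bt\text{ avoids }H\cup yH'\}.
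\]

\begin{lemma}\label{open}
Suppose $f\le\min(g_\lambda,h)$, where $0<h\le\infty$. Then for any
$B\subset\Gamma$,
\[
\sum_{y\in B}\tau(y)\le\frac\chi4+\sum_{H,H'\in\FF}\ \sum_{y\in B}
\int_{-\infty}^hse^{st}P(W_y^{H,H'}\ge t)\,dt .
\]
\end{lemma}

\begin{proof}
Let $S_t(x)=\{y:f(x,y)\ge t\}$, so that $\chi=\int se^{st}E|S_t(o)|\,dt$. The
expected number of $y\in S_t(o)$ surrounded by $S_t(o)$ is at most
$E|S_t(o)|/8$. Translating by $y^{-1}$ and using $f(x,y)=f(y,x)$, we get the same
bound for the $y\in S_t(o)$ such that $o$ is surrounded by $S_t(y)$.

Take any other $y\in S_t(o)$. A tree attaining $f(o,y)$ has all its vertices in
$S_t(o)\cap S_t(y)$, so it avoids $H\cup yH'$ for some $H,H'\in\FF$. Hence
$W_y^{H,H'}\ge t$ and $t\le h$. Now integrate over $t$.
\end{proof}

\section{Gluing and the critical tilt}\label{sec-tilt}

\subsection{Networks}
A \emph{network} is a finite connected subgraph whose edges are designated
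\emph{real} or \emph{virtual}, the real edges forming a forest. Its
\emph{value} is
\[
\sum_{e\text{ real}}(\lambda-\xi_e)-\#\{\text{virtual edges}\}.
\]
Since lengths are at most $1$, a spanning tree of the network that contains the
real edges has gain at least this value. A network \emph{lives on} a set of
vertices if its real edges have both ends there. If networks live on disjoint
sets and have connected union, the union is a network whose value is at least
the sum of their values. Here an edge that is real in one of them counts as
real.

By Proposition \ref{caps}(a), fix $D\subset\Gamma$ such that both $D$ and its
complement are caps. Every cap contains a translate of $D$. Call a finite set
$\Sc\subset\Gamma$ a \emph{scheme} if the sets $xD$, $x\in\Sc$, are disjoint
subsets of $D$. Fix a scheme $\{x_1,\dots,x_{20}\}$, and put
\[
r=\max_i|x_i|,\qquad T=6r+7 .
\]
Let $X_k\ge0$ be the largest value of a network that has at most $k$ edges,
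contains $o$, and lives on $D$. The translates of $X_k$ by the points of a scheme
are independent. Joining the best of twenty copies to $o$ by virtual edges gives
\begin{equation}\label{double}
P(X_{k+r}\ge t-r)\ge\min\{2P(X_k\ge t),\ \tfrac12\}.
\end{equation}

\begin{lemma}\label{tube}
If $EX_k\ge T$, then $\lambda>\ell_*$ and $\delta(\lambda)\ge e^{-Ck}$.
\end{lemma}

\begin{proof}
The sets $x_1^ix_2D$, $i\in\mathbb{Z}$, are disjoint, because
$x_1^ix_2D\subset x_1D$ for $i\ge1$. In particular $x_1$ has infinite order.
Select each left coset of $\langle x_1\rangle$ with probability
$q=1/(2|B_{2k}|)$, independently of everything else. For each $a$ in a selected
coset, call $ax_2$ a \emph{post}, and join $a$ to $ax_1$ and to $ax_2$ by
translates of fixed virtual geodesics.

A post is \emph{clear} if no post of another coset is within distance $2k$.
This has conditional probability at least $1/2$. At each clear post $z$ place an
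optimal network for the translate of $X_k$ by $z$. These networks live on
disjoint sets. The union of all the pieces has infinite components, and its real
edges form a forest. Its expected value per vertex is at least
$q(T/2-2r)\ge q$.

Give the virtual edges independent uniform labels. Delete each virtual edge
that has the largest label on some cycle. What remains is an invariant forest.
It has no finite component, since the virtual edge of least label leaving such a
component could not have been deleted. Its gain per vertex is at least $q$. So
its average length is below $\lambda$ and its density is at least $q$.
\end{proof}

At $\lambda=\ell_*$ we therefore have $P(X_k\ge2T)<1/2$ for all $k$. Iterating
(\ref{double}) yields
\begin{equation}\label{tail}
P\Bigl(\sup_kX_k>t\Bigr)\le Ce^{-ct}\qquad\text{when }\lambda=\ell_* .
\end{equation}

\subsection{A criterion for supercriticality}
Let $V_x^K$ be the largest value of a network that has at most $K$ edges,
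contains $o$ and $x$, and lives on $D\setminus xD$. It lies in $[-K,K]$ if
$x\in B_K$, and is $-\infty$ otherwise. Define
\[
m_K(s)=\max_{\text{schemes }\Sc}\ \sum_{x\in\Sc}E\exp(sV_x^K).
\]
This is continuous in $s$ and non-decreasing in $K$. If $\Sc,\Sc'$ are schemes,
the products $xx'$ are distinct and form a scheme. The sets $D\setminus xD$ and
$xD\setminus xx'D$ are disjoint, so networks on them can be joined and their
optimal values are independent. Hence
\begin{equation}\label{super}
m_{K+K'}(s)\ge m_K(s)\,m_{K'}(s).
\end{equation}

\begin{proposition}\label{crit}
There are constants $0<s_0<s_1$ and $K_0$ with the following property. Suppose
$\lambda\ge\ell_*$, $K\ge K_0$, and $m_K(s)\ge K^2$ for all $s\in[s_0,s_1]$.
Then $EX_k\ge T$ for some $k\le CK^2$.
\end{proposition}

\begin{proof}
Call $(v,l)$ a \emph{move} if $|v|\le K$ and some scheme $\Sc\subset B_K$ has
$\sum_{x\in\Sc}P(V_x^K\ge v)\ge2e^l$. For a move,
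\begin{equation}\label{move}
P(X_k\ge t)\ge p\ \text{ and }\ p\le e^l|B_K|^{-2}
\quad\Longrightarrow\quad P(X_{k+K}\ge t+v)\ge pe^l .
\end{equation}
To see this, use extra randomness to choose for each $x\in\Sc$ an event $F_x$ of
probability exactly $p$, on which the translate of $X_k$ by $x$ is at least $t$.
The $F_x$ are independent, and $F_x$ is independent of $V_x^K$. By
inclusion--exclusion, the union of the events $F_x\cap\{V_x^K\ge v\}$ has
probability at least $2e^lp-|B_K|^2p^2$. This proves (\ref{move}).

Say that a move \emph{suits} $s$ if $l+sv\ge1$. The scheme
$\{x_1,\dots,x_{20}\}$ gives the move $(-r,2)$, which suits $s_0=1/r$. The set
$D\setminus x_1D$ contains an infinite path. With positive probability a long
fixed initial part of it has all lengths below $\ell_*/2$. So for $K\ge K_0$ there
is a move $(1,l_1)$ with a constant $l_1<0$. It suits $s_1=1-l_1$.

Every $s\in[s_0,s_1]$ is suited by some move, if $K_0$ is large. This follows from
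the hypothesis and the bound
$e^{sV}\le e^{s_1}\sum_{v=-K}^Ke^{sv}1_{(V\ge v)}$ for $V\in[-K,K]$. All such
moves have $|l|\le C_1K$, where we also take $|B_K|\le e^{C_1K}$.

Choose a suitable move at each point of a grid in $[s_0,s_1]$ of mesh at most
$1/(2K)$, using the two explicit moves at the ends. The sign of $l$ changes
between some two adjacent points. So there are $s$ and two moves with
\[
l_+\ge0>l_-,\qquad l_\pm+sv_\pm\ge\tfrac12 .
\]
Start from $k=0$, $t=0$ and $\log p=-4C_1K$. Apply (\ref{move}) repeatedly, with
the $+$ move when $\log p<-4C_1K$ and the $-$ move otherwise. Then $\log p$
stays in $[-5C_1K,-3C_1K]$, so (\ref{move}) is always applicable. Each step
increases $\log p+st$ by at least $1/2$. After $n$ steps we have
$st\ge n/2-C_1K$.

Now apply (\ref{double}) $\lceil8C_1K\rceil$ times, which raises the probability
to at least $1/2$. If $n$ is a large enough multiple of $K$, we obtain
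$P(X_k\ge2T)\ge1/2$ with $k\le CK^2$.
\end{proof}

\begin{corollary}\label{theta}
At $\lambda=\ell_*$ there is $\theta\in[s_0,s_1]$ such that $m_K(\theta)\le1$
for all $K$.
\end{corollary}

\begin{proof}
Otherwise each $s\in[s_0,s_1]$ has $m_K(s)>1$ for some $K$. By continuity,
compactness and (\ref{super}), $m_K(s)$ then grows exponentially in $K$,
uniformly on the interval. Proposition \ref{crit} and Lemma \ref{tube} give
$\ell_*>\ell_*$.
\end{proof}

\subsection{A weak $\ell^1$ bound}

\begin{proposition}\label{weak}
For caps $H,H'$ there is an integer $C$ such that for all $\lambda$, $K$,
$0<s\le s_1$ and $u>0$,
\[
\#\{y:\ E\exp(sW_y^{H,H'})\ge u\}\le C\,m_{K+C}(s)/u .
\]
\end{proposition}

\begin{proof}
Let $\FF'$ be a family of subcaps of $H'$ given by Proposition \ref{caps}(c)
with $\eps=1/2$. Apply Proposition \ref{caps}(b) to $\FF'\cup\{H\}$, obtaining
subcaps and a finite set $E_0$. Let $Y$ be the set in the statement with $E_0$
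removed. It is finite. Each $y\in Y$ has $y\notin H$ and $y^{-1}\notin H'$,
since otherwise $W_y=-\infty$.

At least half of the $y\in Y$ have a cap $H_y\in\FF'$ with
$yH_y\cap Y=\emptyset$. For two such points, $y^{-1}y'\notin H_y$ and
$(y')^{-1}y\notin H_{y'}$. So $yH_y^\flat$ and $y'H_{y'}^\flat$ are disjoint
unless $y^{-1}y'\in E_0$. Also $yH_y^\flat$ is disjoint from $H^\flat$. A greedy
choice gives $Y'\subset Y$, with $|Y'|\ge c|Y|$, such that the sets $yH_y^\flat$
for $y\in Y'$ are disjoint subsets of $\Gamma\setminus H^\flat$.

Choose $w$ with $w(\Gamma\setminus H^\flat)\subset D$. Choose $w_y$, depending
only on $H_y$, with $w_yD\subset H_y^\flat$. The points $x_y=wyw_y$, $y\in Y'$,
form a scheme. If $\bt$ avoids $H\cup yH'$, then $w\bt$ lies in
$D\setminus x_yD$. If $\bt$ also contains $o$ and $y$, a bounded number of
virtual edges joins $w\bt$ to $o$ and to $x_y$. Thus $V_{x_y}^{K+C}$
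stochastically dominates $W_y-C$, and
\[
u|Y'|\le e^{s_1C}m_{K+C}(s).
\]
For each of the finitely many $y\in E_0$, take disjoint subcaps of $H$ and $yH'$
and make the same construction with a one-point scheme. This gives
$Ee^{sW_y}\le Cm_{K+C}(s)$, which accounts for these points too.
\end{proof}

\section{The spread of an unlikely gain}\label{sec-spread}
The next lemma improves Markov's inequality by a factor that depends on the
rarity of the event and not on the number of edges involved. For convex functions
of Gaussian variables, regularity of this kind is associated with Ehrhard's
inequality. Our functions need not be convex, so we rescale F\"ollmer's drift
instead. See Lehec \cite{Leh} for this drift.

\begin{lemma}\label{spread}
Let $W$ be the maximum of $g_\lambda$ over a finite non-empty family of trees,
and let $\theta>0$. If $P(W\ge t)=e^{-I}$ with $1\le I<\infty$, then
\[
e^{\theta t}P(W\ge t)\le CI^{-1/2}\,Ee^{\theta W},
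\]
where $C$ depends only on $\theta$ and the law of the lengths.
\end{lemma}

\begin{proof}
Write $\xi_e=\varphi(z_e)$, with $\varphi$ increasing and the $z_e$ independent
standard Gaussians. By (L), $\varphi''$ is bounded. Regard $W$ as a function on
$\mathbb{R}^n$. Let $\nabla(z)$ be the gradient of the gain of the first tree
that is optimal at $z$. Keeping that tree fixed shows that
\begin{equation}\label{semi}
W(z+v)\ge W(z)+\nabla(z)\cdot v-C_0|v|^2,
\end{equation}
where $|v|$ is the Euclidean norm and $C_0$ depends only on $\varphi$.

Let $(Z_a,\,0\le a\le1)$ be Brownian motion in $\mathbb{R}^n$ conditioned on
$W(Z_1)\ge t$. Let $\psi(a,z)$ be the probability of this event for an
unconditioned motion that is at $z$ at time $a$. Put
$u_a=\nabla_z\log\psi(a,Z_a)$. Then $\beta_a=Z_a-\int_0^au$ is a Brownian
motion, and It\^o's formula gives
\[
\log\psi(a,Z_a)=-I+\int_0^au\cdot d\beta+\frac12\int_0^a|u|^2 .
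\]
The left side is non-positive and tends to $0$ almost surely as $a\uparrow1$.
Write $U=\int_0^1u$, $Q=\int_0^1|u|^2$ and $M=\int_0^1u\cdot d\beta$. Optional
stopping and passage to the limit give
\[
EM^2=EQ\le2I,\qquad M+Q/2=I .
\]
So the event $\{Q\le8I,\ |M|\le4\sqrt I\}$ has probability at least $1/2$. There
is therefore a deterministic sign $\sigma$ such that
\[
\mathcal{G}=\{Q\le8I,\quad|M|\le4\sqrt I,\quad
\sigma(\nabla(Z_1)\cdot U-2I/\theta)\ge0\}
\]
has probability at least $1/4$.

Let $0\le\sigma\eps\le I^{-1/2}$, and put $t_\eps=t+2\eps I/\theta-8C_0$. Since
$|U|^2\le Q$, (\ref{semi}) gives $W(Z_1+\eps U)\ge t_\eps$ on $\mathcal{G}$. Also,
on $\mathcal{G}$,
\[
(1+\eps)M+\tfrac12(1+\eps)^2Q=I+\eps(2I-M)+\tfrac12\eps^2Q\le I+2\eps I+8 .
\]
Now $Z_1+\eps U=\beta_1+(1+\eps)U$. Apply Girsanov's theorem to the drift
$(1+\eps)u$, stopped when $\int|u|^2$ reaches $9I$. It gives, for the
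unconditioned law of $W$,
\[
P(W\ge t_\eps)\ge
E\bigl[1_{\mathcal{G}}\,e^{-(1+\eps)M-(1+\eps)^2Q/2}\bigr]
\ge\tfrac14e^{-I-2\eps I-8}.
\]
Thus $e^{\theta t_\eps}P(W\ge t_\eps)\ge ce^{\theta t-I}$. As $\eps$ varies,
$t_\eps$ covers an interval of length $2\sqrt I/\theta$. Restrict the integral
$Ee^{\theta W}=\int\theta e^{\theta x}P(W\ge x)\,dx$ to this interval.
\end{proof}

\section{The upper bound}\label{sec-upper}
For $h\ge1$ define the \emph{capped gain}
\[
g^h(\bt)=\min\sum_i\min\{g_{\ell_*}(\bt_i),h\},
\]
where the outer minimum is over decompositions of $\bt$ into edge-disjoint
subtrees $\bt_i$. This is a score, and $g^h\le\min(g_{\ell_*},h)$. It equals
$g_{\ell_*}(\bt)$ if no subtree of $\bt$ has gain above $h$.

Take $\theta$ from Corollary \ref{theta} and put $s=\theta+1/h$. Let
$\chi(\eta)$ be the susceptibility of the score $g^h(\bt)+\eta\,\size(\bt)$. All
bounds in this section are uniform in the size limit $K$.

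\begin{proposition}\label{chi}
$\chi(0)\le Ch^2$.
\end{proposition}

\begin{proof}
Write $\chi=\chi(0)$ and take $\lambda=\ell_*$. We first localize the sum by an
argument that goes back to Hammersley \cite{H57}. There is an integer
$0\le J\le2\chi$ with $\sum_{|z|=J}\tau(z)\le1/2$. A tree that joins $o$ to a
point $y\notin B_J$ splits, at some $z$ with $|z|=J$, into edge-disjoint trees
joining $o$ to $z$ and $z$ to $y$. By (\ref{BK}),
\[
\sum_{y\notin B_J}\tau(y)\le\sum_{|z|=J}\sum_y\tau(z)\tau(z^{-1}y)\le\chi/2 .
\]
Lemma \ref{open} now gives
\begin{equation}\label{quarter}
\frac\chi4\le\sum_{H,H'\in\FF}\ \sum_{y\in B_J}b_y,\qquad\text{where }
b_y=\int_{-\infty}^hse^{st}P(W_y^{H,H'}\ge t)\,dt .
\end{equation}

Fix $H,H'$ and put $a_y=Ee^{\theta W_y}$. By Corollary \ref{theta} and
Proposition \ref{weak}, the $n$th largest $a_y$ is at most $C_1/n$. We claim that,
whenever $a_y>0$,
\begin{equation}\label{by}
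b_y\le Ch\,\frac{a_y}{\sqrt{\log(eC_1/a_y)}} .
\end{equation}
Put $L=-\log a_y$. If $L<2$, the claim follows from $e^{st}\le e\,e^{\theta t}$
for $t\le h$. So let $L\ge2$.

For $t\ge-L/(2\theta)$, Markov's inequality gives $P(W_y\ge t)\le e^{-L/2}$. By
Lemma \ref{spread}, this range contributes at most
\[
Ca_yL^{-1/2}\int_{-\infty}^he^{t/h}\,dt\le Cha_yL^{-1/2}
\]
to $b_y$. The range $t<-L/(2\theta)$ contributes at most
$Ce^{-L/(2\theta h)}a_y\le Cha_y/L$. This proves (\ref{by}).

The right side of (\ref{by}) increases with $a_y$. Hence
\[
\sum_{y\in B_J}b_y\le Ch\sum_{n\le|B_J|}\frac1{n\sqrt{\log(en)}}
\le Ch\sqrt{\log(e|B_J|)}\le Ch\sqrt\chi .
\]
With (\ref{quarter}) we get $\chi\le Ch\sqrt\chi$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
We use a tree-graph inequality in the manner of Aizenman and Newman \cite{AN}.
The function $\chi(\eta)$ is finite and convex. Differentiating brings down $s$
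times the size of an optimal tree, which is at most the number of its vertices
$z$. A tree containing $o,y,z$ splits at some vertex $x$ into three edge-disjoint
subtrees, which join $x$ to $o$, $y$ and $z$. By (\ref{BK}) the right derivative
satisfies
\[
\chi'(\eta)\le s\sum_{x,y,z}\tau(x)\tau(x^{-1}y)\tau(x^{-1}z)=s\chi(\eta)^3 .
\]
So $\chi(\eta)^{-2}\ge\chi(0)^{-2}-2s\eta$. By Proposition \ref{chi} there is
$c_1>0$ such that $\chi(\eta_h)\le Ch^2$ for $\eta_h=c_1h^{-4}$. Keeping only the
term $y=o$ and letting $K\to\infty$, we get
\begin{equation}\label{cappedtail}
E\exp\Bigl(s\sup_{\bt\ni o}\bigl(g^h(\bt)+\eta_h\size(\bt)\bigr)\Bigr)\le Ch^2 .
\end{equation}

It remains to remove the cap. Let $\mathcal{R}$ be the set of vertices $y$ that
lie in a tree $\bt$ with $g_{\ell_*}(\bt)>h$ which avoids $yH$ for some
$H\in\FF$. Each set $\Gamma\setminus H$ has a translate inside $D$, so
(\ref{tail}) gives $P(o\in\mathcal{R})\le Ce^{-ch}$.

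Every finite tree has a vertex that it does not surround. So every tree with
$g_{\ell_*}(\bt)>h$ meets $\mathcal{R}$, and $g^h=g_{\ell_*}$ on trees that avoid
$\mathcal{R}$. For large $h$, apply Lemma \ref{cut} with
$\lambda=\ell_*+\eta_h$. By (\ref{cappedtail}) we have $EY^2\le Ch^2$, so every
admissible forest satisfies
\[
(\ell_*+\eta_h-A(\ff))\,\den(\ff)\le Che^{-ch}.
\]
Therefore $\delta(\ell_*+\eta_h/2)\le Ch^5e^{-ch}$. Take $h=(c_1/2\eta)^{1/4}$.
\end{proof}

\section{The lower bound and finite graphs}\label{sec-lower}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Let $s\in[s_0,s_1]$ and $K\ge2$. Let $\chi$ be the susceptibility of the score
$g_{\ell_*+2\eta}$, with size limit $K$. We first show that
\begin{equation}\label{grow}
\chi\ge\tfrac14\exp\bigl(s\eta K/(6\Delta)\bigr).
\end{equation}

We use a standard partition of a tree. Let $\bt\ni o$ have at least $K$ edges,
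and root it at $o$. As long as possible, take a deepest vertex with at least $K/2$
unused edges below it, mark it, and declare those edges used. Then mark $o$ and
all branch points of the subtree spanned by the marked vertices. There are at
most $2(2\,\size(\bt)/K+1)$ marks. Cut $\bt$ at every marked vertex. This
produces $n\le6\Delta\,\size(\bt)/K$ pieces $\bt_i$, each with at most $K$ edges
and at most two marked vertices. In particular
\[
g_{\ell_*+\eta}(\bt)\le\sum_{i=1}^n
\Bigl(g_{\ell_*+2\eta}(\bt_i)-\frac{\eta K}{6\Delta}\Bigr).
\]
The pieces are arranged like the edges of a rooted plane tree, and there are at
most $4^n$ such arrangements. Sum over these and over the positions of the marked
vertices. By (\ref{BK}),
\[
E\exp\Bigl(s\sup_{\bt\ni o}g_{\ell_*+\eta}(\bt)\Bigr)
\le e^{sK}+\sum_{n\ge1}\bigl(4\chi e^{-s\eta K/(6\Delta)}\bigr)^n .
\]
The left side is infinite by (\ref{sub}). This proves (\ref{grow}).

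Now take $\lambda=\ell_*+2\eta$. Lemma \ref{open} with $h=\infty$, followed by
Proposition \ref{weak}, gives
\[
\tfrac34\chi\le\sum_{H,H'\in\FF}\ \sum_{y\in B_K}E\exp(sW_y^{H,H'})
\le Cm_{K+C}(s)\sum_{n\le|B_K|}\frac1n\le CKm_{K+C}(s).
\]
Let $K$ be a large enough multiple of $\eta^{-1}\log(1/\eta)$. By (\ref{grow}),
$m_{K+C}(s)\ge(K+C)^2$ for all $s\in[s_0,s_1]$. Proposition \ref{crit} gives
\begin{equation}\label{seed}
EX_k\ge T\ \text{ at }\lambda=\ell_*+2\eta,\quad\text{for some }
k\le C\eta^{-2}\log^2(1/\eta).
\end{equation}
Apply Lemma \ref{tube} and replace $\eta$ by $\eta/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{finite}]
Suppose that along a subsequence the event
$M_i(\ell)\ge(\delta(\ell)+\eps)n_i$ has probability bounded away from zero.
Condition on it. Translate the lengths and an optimal tree by a uniform element
of $\Gamma_i$, lift them to $G$, and take a subsequential weak limit. The limit
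is invariant. Its lengths are i.i.d., because spatial averages of bounded local
functions of the lengths have variance tending to zero before conditioning. The
limit of the trees is an admissible forest of average length at most $\ell$ and
density at least $\delta(\ell)+\eps$. This is impossible. Theorem \ref{main} now
gives the first assertion and the upper bound.

For the lower bound take $\lambda$ and $k$ as in (\ref{seed}). As in
Lemma \ref{tube}, join the optimal networks at the posts $x_1^jx_2$,
$0\le j<k$, by virtual edges. The resulting network contains $o$ and lies in the
ball of radius $a=(r+1)k$. Its expected value is at least
$k(T-2r)\ge4a+3$.

In $G_i$ choose a maximal set of centers at mutual distances greater than $2a$.
There are at least $n_i/|B_{2a}|$ centers. They can be connected using at most
$4a+1$ virtual edges per center. For large $i$, build the above network at every
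center. These networks live on disjoint balls and are independent. By the law of
large numbers, with probability tending to $1$ the union has value at least the
number of centers. A spanning tree containing its real edges then has average
length below $\lambda$ and at least $e^{-Ck}n_i$ edges.
\end{proof}

\section{Final remarks}

\subsection{The exponent inside the exponential}
Theorem \ref{main} places all limit points of
$\log\log(1/\delta(\ell_*+\eta))/\log(1/\eta)$, as $\eta\downarrow0$, in
$[1/4,2]$. We have not determined the true value. The results for mean field
paths \cite{DG,AH} and for the Derrida--Retaux model \cite{CDD} suggest $1/2$. One
source of loss is the tree-graph inequality, which ignores the fact that every
side branch of an optimal tree has non-negative gain.

\subsection{Limits of the argument}
Bounded lengths let us price virtual edges, and smoothness of the density is used
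only in (\ref{semi}). We have not treated exponential lengths or the complete
graph. Nor does the proof apply to paths: Lemma \ref{open} uses the fact that a
tree joins any two of its vertices with the same gain.

The group enters only through Proposition \ref{caps}. It would be interesting to
know whether the transition has infinite order on every nonamenable Cayley graph.
The proof says nothing about $\mathbb{Z}^d$ or about the Euclidean exponents
discussed in \cite{A05,AK}.

\begin{thebibliography}{99}
\small
\bibitem{AH} E. A\"{\i}d\'ekon and Y. Hu. Average-weight percolation on the
complete graph. arXiv:2512.23266, 2025.
\bibitem{AN} M. Aizenman and C. M. Newman. Tree graph inequalities and critical
behavior in percolation models. \emph{J. Stat. Phys.} 36, 1984.
\bibitem{A98} D. J. Aldous. On the critical value for ``percolation'' of
minimum-weight trees in the mean-field distance model. \emph{Combin. Probab.
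Comput.} 7, 1998.
\bibitem{A05} D. J. Aldous. Percolation-like scaling exponents for minimal paths
and trees in the stochastic mean field model. \emph{Proc. R. Soc. A} 461, 2005.
\bibitem{AK} D. J. Aldous and M. Krikun. Percolating paths through random points.
arXiv:math/0509492, 2005.
\bibitem{BS} I. Benjamini and O. Schramm. Recurrence of distributional limits of
finite planar graphs. \emph{Electron. J. Probab.} 6, 2001.
\bibitem{BK} J. van den Berg and H. Kesten. Inequalities with applications to
percolation and reliability. \emph{J. Appl. Probab.} 22, 1985.
\bibitem{BD} \'E. Brunet and B. Derrida. Shift in the velocity of a front due to
a cutoff. \emph{Phys. Rev. E} 56, 1997.
\bibitem{CDD} X. Chen, V. Dagard, B. Derrida, Y. Hu, M. Lifshits and Z. Shi. The
Derrida--Retaux conjecture on recursive models. \emph{Ann. Probab.} 49, 2021.
\bibitem{CS} I. Choi and D. Seo. Percolation in acylindrically hyperbolic groups.
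Preprint, 2025.
\bibitem{DSU} T. Das, D. Simmons and M. Urba\'nski. \emph{Geometry and Dynamics
in Gromov Hyperbolic Metric Spaces}. Amer. Math. Soc., 2017.
\bibitem{DGK} A. Dembo, A. Gandolfi and H. Kesten. Greedy lattice animals:
negative values and unconstrained maxima. \emph{Ann. Probab.} 29, 2001.
\bibitem{Ding} J. Ding. Scaling window for mean-field percolation of averages.
\emph{Ann. Probab.} 41, 2013.
\bibitem{DG} J. Ding and S. Goswami. Percolation of averages in the stochastic
mean field model: the near-supercritical regime. \emph{Electron. J. Probab.} 20,
2015.
\bibitem{Gro} M. Gromov. Hyperbolic groups. In \emph{Essays in Group Theory}.
Springer, 1987.
\bibitem{H57} J. M. Hammersley. Percolation processes: lower bounds for the
critical probability. \emph{Ann. Math. Statist.} 28, 1957.
\bibitem{Ham} A. Hammond. Greedy lattice animals: geometry and criticality.
\emph{Ann. Probab.} 34, 2006.
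\bibitem{Hut} T. Hutchcroft. Percolation on hyperbolic graphs. \emph{Geom. Funct.
Anal.} 29, 2019.
\bibitem{Leh} J. Lehec. Representation formula for the entropy and functional
inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 2013.
\bibitem{LP} R. Lyons and Y. Peres. \emph{Probability on Trees and Networks}.
Cambridge Univ. Press, 2016.
\bibitem{Osin} D. Osin. Acylindrically hyperbolic groups. \emph{Trans. Amer.
Math. Soc.} 368, 2016.
\end{thebibliography}
\end{document}
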